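# Exact Paired-Permutation Testing in Two Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zmigrod, Vieira and Cotterell (2022) proved that the exact $p$-value of a paired-permutation test with a structured statistic can be computed in $\mathcal O(GN(\log GN)(\log N))$ time and $\mathcal O(GN)$ space. Here $N$ is the number of entries and $G$ bounds the range of their scores. Their proof analyzes a recursive tree of $N-1$ convolutions. We give a proof without the tree. The null distribution has a one-line formula, and evaluating it takes two convolutions, whatever the value of $N$. The time and space bounds are therefore those of a single convolution, $\mathcal O(GN\log GN)$ and $\mathcal O(GN)$.

## 1 Introduction

How many convolutions does an exact paired-permutation test need? The test statistic depends on a sum of $N$ independent random variables, so the natural answer is $N-1$. Zmigrod et al. (2022) arrange these convolutions in a balanced tree and perform each by the fast Fourier transform (FFT; Cooley and Tukey, 1965). The same tree is used for the Poisson binomial distribution (Biscarri et al., 2018; Peres et al., 2021).

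We show that two convolutions suffice, which gives a direct proof of the main result of Zmigrod et al. (2022, Corollary 1). Up to a shift, every summand is an integer multiple of a fair bit. The logarithm of the characteristic function is thus a sum of dilates of *one* function. Modulo a prime, any sum of dilates is a single cyclic convolution. Fourier inversion is a second sum of the same kind.

The ingredients are known. Pagano and Tritchler (1983) obtain permutation distributions by inverting a characteristic function. Rader (1968) turns a Fourier transform of prime length into a convolution, and Nuyens and Cools (2006) apply his reindexing to other kernels. Closest to our argument, Jin and Wu (2019) count subset sums by grouping equal items and taking the logarithm of a formal power series. Run in characteristic zero with Newton iteration for the series exponential, their method also takes $\mathcal O(GN\log GN)$ operations, so we do not claim that bound as new. Our contribution is the short proof obtained by applying Rader's reindexing to the logarithm of the characteristic function. We know of no earlier use of this combination.

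## 2 Paired-Permutation Testing

**The null distribution.** Two systems produce outputs $\mathbf u=(u_1,\dots,u_N)$ and $\mathbf v=(v_1,\dots,v_N)$ on a shared dataset of $N\ge2$ entries. Exchange $u_n$ with $v_n$ with probability $\frac12$, independently for each $n$, and call the resulting random pair $(\mathbf U,\mathbf V)$.

**The $p$-value.** For a test statistic $t$, let $\bar\xi=t(\mathbf u,\mathbf v)$ be the observed effect. We wish to compute
$$p=\mathbb P\big[t(\mathbf U,\mathbf V)\ge\bar\xi\,\big].$$

**The cost model.** As in the original analysis, a number occupies unit space, and an exact arithmetic operation or an evaluation of the functions $g,h$ below takes unit time. We also evaluate $\exp$ and $\log$ at individual complex numbers. These calls need not have unit cost: we allow $\mathcal O(\log GN)$ time for each. App. A discusses finite precision.

## 3 Structured Test Statistics

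A statistic is **structured** if
$$t(\mathbf u,\mathbf v)=h\Big(\sum_{n=1}^N g(u_n,v_n)\Big),\tag{1}$$
where $h$ is arbitrary and $g$ takes integer values in an interval of length $\mathcal O(G)$, with $G\ge1$. This is the sense of "range" that Zmigrod et al. use when they count $\mathcal O(GN)$ possible sums.

The $n$th summand is $x_n=g(u_n,v_n)$ if the entry stays and $y_n=g(v_n,u_n)$ if it is swapped. Define its **gap** $d_n=|x_n-y_n|$, and put
$$\mu=\sum_n\min(x_n,y_n),\qquad D=\sum_n d_n=\mathcal O(GN).$$
Under the null distribution, the sum in (1) is distributed as $\mu+T$, where $T=\sum_n d_nB_n$ and the $B_n$ are independent and uniform on $\{0,1\}$. Writing $f(s)=\mathbb P[T=s]$, we have
$$p=\sum_{s=0}^{D}f(s)\,\mathbb 1\big[h(\mu+s)\ge\bar\xi\,\big].\tag{2}$$

**Example.** To compare two taggers on sentences of length at most $G$, let $g(u_n,v_n)$ be the number of correct tags in $u_n$ minus the number in $v_n$. Then $d_n=2|x_n|$. The choices $h(x)=x$ and $h(x)=|x|$ give the one-tailed and two-tailed tests.

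## 4 An Exact Test in Closed Form

Let $q$ be the least odd prime greater than $D$, and let $\omega=e^{2\pi i/q}$. Arrays are indexed by $0,\dots,q-1$, with indices taken modulo $q$. For arrays $a$ and $b$, define the **sum of dilates**
$$(a\odot b)(k)=\sum_{j=0}^{q-1}a(j)\,b(jk).$$
We need three arrays:
$$c(j)=\#\{n:d_n=j\},\qquad \lambda(j)=\log\frac{1+\omega^j}{2},\qquad \psi(j)=\frac{\omega^{-j}}q.$$
Since $q$ is odd, $\omega^j\ne-1$, so the logarithm exists. We take its principal value.

**Theorem 1.** *With $\exp$ applied entry by entry,*
$$\boxed{\,f=\exp(c\odot\lambda)\odot\psi\,}\tag{3}$$

*Proof.* By the definition of $c$ and the independence of the $B_n$,
$$\exp\big((c\odot\lambda)(k)\big)=\exp\Big(\sum_n\lambda(d_nk)\Big)=\prod_n\frac{1+\omega^{d_nk}}2=\mathbb E\big[\omega^{kT}\big].$$
Entry $s$ of the right side of (3) is therefore
$$\mathbb E\Big[\frac1q\sum_{k=0}^{q-1}\omega^{k(T-s)}\Big]=\mathbb P[T\equiv s \bmod q].$$
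This equals $f(s)$, because $0\le T\le D<q$. ∎

Alg. 1 evaluates (3) and then (2).

```
1: def closed_form_test(u, v, g, h):
2:     compute the gaps d_n, the sums μ and D, and the observed effect ξ
3:     q ← least odd prime greater than D
4:     tabulate c, λ, ψ
5:     f ← exp(c ⊙ λ) ⊙ ψ
6:     return the sum of f(s) over 0 ≤ s ≤ D with h(μ + s) ≥ ξ
```
*Algorithm 1: The exact paired-permutation test.*

### 4.1 Sums of Dilates by FFT

To bound the cost of Alg. 1, we use three textbook facts.

- **FFT convolution.** The cyclic convolution of two complex arrays of any length $L\ge2$ takes $\mathcal O(L\log L)$ time and $\mathcal O(L)$ space: multiply them as polynomials and reduce exponents modulo $L$ (Cormen et al., 2022, Ch. 30).
- **Primitive roots.** For every prime $q$, there is an $r$ such that $r^0,\dots,r^{q-2}$ are all the nonzero residues modulo $q$ (Hardy and Wright, 2008).
- **Bertrand's postulate.** For every integer $n\ge1$, there is a prime in $(n,2n]$ (Hardy and Wright, 2008).

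**Theorem 2** (Rader's reindexing). *The array $a\odot b$ can be computed with one cyclic convolution, in $\mathcal O(q\log q)$ time and $\mathcal O(q)$ space.*

*Proof.* Entry $0$ is $b(0)\sum_j a(j)$. For the other entries, take a primitive root $r$ and substitute $k=r^\beta$ and $j=r^{-\alpha}$:
$$(a\odot b)(r^\beta)=a(0)b(0)+\sum_{\alpha=0}^{q-2}a(r^{-\alpha})\,b(r^{\beta-\alpha}).$$
The last sum is the cyclic convolution of the arrays $\alpha\mapsto a(r^{-\alpha})$ and $\alpha\mapsto b(r^\alpha)$, which have length $q-1$.

To find a primitive root, factor $q-1$ by trial division and, for each prime factor $\ell$, cross out all $\ell$th powers modulo $q$. The survivors are the residues $r^\alpha$ with $\gcd(\alpha,q-1)=1$, which are the primitive roots. With repeated squaring, this takes $\mathcal O(q\sum_\ell\log\ell)=\mathcal O(q\log q)$ time. ∎

**Corollary 1** (main result). *For any $\mathbf u,\mathbf v$ and any structured statistic, Alg. 1 returns the exact $p$-value in $\mathcal O(GN\log GN)$ time and $\mathcal O(GN)$ space. In particular, it runs in $\mathcal O(GN(\log GN)(\log N))$ time.*

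*Proof.* Correctness follows from (2) and (3). Bertrand's postulate gives $q\le2D+4=\mathcal O(GN)$, and the sieve of Eratosthenes finds $q$ within the stated bounds. Theorem 2 covers both uses of $\odot$. The remaining work is a constant number of passes over arrays of length $N$ or $q$, with $\mathcal O(q)$ calls to $\exp$ and $\log$. ∎

**Example.** For gaps $1,1,2$, we have $q=5$ and may take $r=2$. With rows ordered $k=1,2,4,3$ and columns ordered $j=1,3,4,2$, the matrix $\lambda(jk)$ is circulant. The entries of $c\odot\lambda$ at these $k$ are
$$\begin{pmatrix}\lambda(1)&\lambda(3)&\lambda(4)&\lambda(2)\\ \lambda(2)&\lambda(1)&\lambda(3)&\lambda(4)\\ \lambda(4)&\lambda(2)&\lambda(1)&\lambda(3)\\ \lambda(3)&\lambda(4)&\lambda(2)&\lambda(1)\end{pmatrix}\begin{pmatrix}2\\0\\0\\1\end{pmatrix}.$$
Exponentiating gives $(1+\omega^k)^2(1+\omega^{2k})/8$. The second convolution then returns $f=(1,2,2,2,1)/8$.

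## 5 Comparison with Earlier Proofs

All three arguments in Tab. 1 take FFT convolution as given. The earlier two build a further recursive algorithm on top of it. Each must show that its intermediate results are correct, bound their lengths, and add up their costs.

| | Zmigrod et al. (2022) | Jin and Wu (2019) | This paper |
|---|---|---|---|
| Structure | balanced tree | recursive series exponential | formula (3) |
| Intermediate objects | distributions of partial sums | truncated power series | characteristic function and its logarithm |
| Convolutions | $N-1$, of varying lengths | unboundedly many, of varying lengths | two, of one length |
| Time analysis | recurrence | harmonic sum and recurrence | cost of one convolution |

*Table 1: Three ways to obtain the null distribution.*

In our proof, the summands are reduced to the histogram $c$ before any convolution takes place. There is consequently no induction on $N$ and no recurrence to solve. The space bound also needs no separate argument. By contrast, Theorem 4 of Zmigrod et al. gives $\mathcal O(GN\log N)$ space, and removing the last factor is left to a footnote.

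In exchange, we use two classical facts about primes and the scalar functions $\exp$ and $\log$. We also use the fact that all swaps have the same probability. This holds in every paired-permutation test, though the tree does not require it. Our comparison concerns proofs and operation counts, and we report no timings.

## 6 Conclusion

The null distribution of a structured statistic is determined by the formula $\exp(c\odot\lambda)\odot\psi$, and each $\odot$ is one convolution. These two statements prove the theorem of Zmigrod et al. (2022) with a factor of $\log N$ to spare. App. B deduces their extension to statistics such as the difference in $F_1$ scores.

## Ethical Concerns

This work is mathematical and involves no data or human subjects.

## A Precision of `closed_form_test`

Corollary 1 concerns exact arithmetic and does not depend on this appendix. Here we check that the logarithms do not conceal a need for very long numbers.

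Suppose that each of the four arrays $\lambda$, $c\odot\lambda$, $\exp(c\odot\lambda)$ and $f$ is computed with a fresh absolute error of at most $\varepsilon\le1/(N+1)$ per entry. The errors accumulate as follows.

1. Since $\sum_jc(j)=N$, the error in $c\odot\lambda$ is at most $(N+1)\varepsilon\le1$.
2. Since $|\mathbb E[\omega^{kT}]|\le1$, and $|e^z-1|\le2|z|$ for $|z|\le1$, the error after exponentiating is at most $(2N+3)\varepsilon$.
3. Since $|\psi(j)|=1/q$, the error in $f$ is at most $(2N+4)\varepsilon$. The error in $p$ is at most $q$ times this.

As $p$ is a multiple of $2^{-N}$, rounding recovers it exactly once $(2N+4)q\varepsilon<2^{-N-1}$.

The entries are also small. We have $1\ge|1+\omega^j|/2\ge\sin(\pi/2q)\ge1/q$, so $|\lambda(j)|\le\log q+\pi$. Hence $w=\mathcal O(N+\log q)$ bits per entry suffice, while $p$ itself may need $N$ bits. Elementary functions can be evaluated to $w$ bits at the cost of $\mathcal O(\log w)$ multiplications of $w$-bit numbers (Brent, 1976). Since $\log w=\mathcal O(\log GN)$, this matches the charge made in §2.

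At fixed machine precision, very small $p$-values may have large relative error, as they may with the FFT tree (Peres et al., 2021).

## B Test Statistics with Several Additive Scores

Fix $m$, and suppose that
$$t(\mathbf u,\mathbf v)=h\Big(\sum_ng_1(u_n,v_n),\ \dots,\ \sum_ng_m(u_n,v_n)\Big),$$
where each $g_i$ takes integer values in $\{\gamma_i,\dots,\gamma_i+W\}$ and $1\le W=\mathcal O(G)$. The following implies Theorem 5 of Zmigrod et al. (2022).

**Theorem 3.** *The exact $p$-value of $t$ can be computed in $\mathcal O(G^mN^m\log GN)$ time and $\mathcal O(G^mN^m)$ space.*

*Proof.* Put $R=NW+1$ and $g=\sum_{i=1}^mR^{i-1}(g_i-\gamma_i)$. Under any pattern of swaps, the total of $g_i-\gamma_i$ over the $N$ entries lies in $\{0,\dots,R-1\}$. These $m$ totals are therefore the base-$R$ digits of the total of $g$, and can be read from it in constant time. Thus $t$ has the form (1), with $0\le g\le(R^m-1)/N$. Apply Corollary 1 with $R^m/N$ in place of $G$. ∎
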